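# The Cost of Learning an Estimator without Rewinding the Prover

Claude

*Autonomous unpublished manuscript*

## Abstract

In prover–estimator debate, an estimator must issue forecasts that a fixed prover cannot exploit. Springer & van Wijland (2026) construct such an estimator in polynomial time, assuming signed semantic admissibility, efficient signed level-set optimization, and the ability to rewind the prover. We study the cost of dropping the third assumption. We keep the first two, fix one input and a deterministic black-box prover, and let the learner only play debates, with no control over the verifier's samples.

For depth $d$, width $w$ and discount parameter $\rho$, put $\Delta=\sqrt{d(1+d\ln\rho)}$. If $w\ge4$ and $1/d+\ln\rho$ is below an absolute constant, soundness at slack $\rho^{-(d+1)}/8$ requires $2^{\Omega(\Delta)}$ debates. This holds even for weighted-threshold gates and refinements that preserve meaning exactly. Conversely, $(2wd)^{O(\Delta+\log(1/\eta))}$ debates suffice at any slack $\eta\in(0,1)$. When $w=d^{\Theta(1)}$ and $\ln\rho\le d^{-\Omega(1)}$, our bounds at slack $\rho^{-(d+1)}/8$ match at $d^{\Theta(\Delta)}$. For the undiscounted game at these widths, the cost is therefore $d^{\Theta(\sqrt d)}$, against a polynomial with rewinding.

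## 1 Introduction

Debate lets a limited judge assess a large argument by following one path through it (Irving et al., 2018). In the prover–estimator protocol of Brown-Cohen et al. (2026), a prover splits a claim into subclaims, and an estimator reports a distribution over their answers. A trusted verifier samples from the report. The prover then chooses a subclaim and bets against the estimator's probability for it.

Springer & van Wijland (2026) showed how to build a sound estimator efficiently through signed level-set optimization. Before publishing a report, their estimator tries many candidates on the prover, returning it each time to the current point of the debate.

**The replay problem.** An agent that learns by playing does not have this ability. It can restart a debate and repeat its own reports, but it gets back to an earlier position only if the verifier's samples also repeat. Confident reports make positions easy to revisit and expose the estimator to losses. Uncertain reports protect it and lead to positions it has never seen.

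**Example 1.1 (Hedging and replay).** *Suppose rewards are undiscounted and the prover bets against a true claim $q$. Its subclaims are $q$ itself and "$q$ and $s=j$" for $j=1,\dots,n$, where $s$ is a secret. If the estimator is certain that $s=1$, the prover moves its bet to "$q$ and $s=1$" for free, and this claim is probably false. If the estimator puts mass $\varepsilon$ on other values of $s$, the move costs the prover $\varepsilon$. The prover can then afford about $1/\varepsilon$ such moves, each of which forces the estimator to guess a secret. But hedging in all $d$ rounds produces about $\varepsilon d$ unlikely samples, all of which must recur for the debate to be replayed. The two counts balance at $\varepsilon=1/\sqrt d$.*

### 1.1 Our Contributions: the Access Question

Springer & van Wijland observe that ordinary interaction does not supply the interface their algorithm uses (their Definition 4.1). This leaves open whether a different algorithm could do without it.

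> How many debates must one play against a fixed prover to learn a sound estimator, if the prover cannot be rewound?

Write $\Gamma=1+d\ln\rho$, so that $\Delta=\sqrt{d\Gamma}$. All our results concern one fixed input and a deterministic prover.

1. **Rewinding cannot be removed.** For $w\ge4$ and $\Gamma$ at most a small constant times $d$, slack $\rho^{-(d+1)}/8$ requires $\min\{w-2,\sqrt{d/\Gamma}\}^{\Omega(\Delta)}$ debates. The learner may use unlimited computation and run debates concurrently.
2. **A compiler that only plays.** Under admissibility and signed level-set optimization, $(2wd)^{O(\Delta+\log(1/\eta))}$ debates suffice at slack $\eta$. Simulating each rewind by replay gives only $(2wd/\eta)^{O(d)}$.
3. **Matching exponents.** For $w=d^{\Theta(1)}$ and $\Gamma\le d^{1-\Omega(1)}$, the optimal number of debates at slack $\rho^{-(d+1)}/8$ is $d^{\Theta(\Delta)}$.

## 2 Related Work

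**Prover–estimator debate.** Brown-Cohen et al. (2026) prove that sound estimators exist as circuits with oracle gates for the prover. The closest work to ours is that of Springer & van Wijland (2026). We use their model and, as a subroutine, their sparse online optimizer. Their total-search and oracle lower bounds rely on provers that violate admissibility. Our hard provers are admissible, so their compiler handles them in polynomial time once rewinding is allowed.

**Lower bounds for debate.** Li et al. (2026) give a different protocol for stable decompositions and prove an $\Omega(\rho^d)$ lower bound on judge queries. That bound concerns a different resource and is constant at $\rho=1$. In our instances the judge is a public function.

**Resets in reinforcement learning.** Wang et al. (2021) and Jia et al. (2023) separate online learning from learning with a simulator, and Mhammedi et al. (2024) develop algorithms that exploit resets. Our lower bound borrows two ideas from this literature: combination locks, and the difficulty of meeting the same lock twice (Jia et al., 2023). The debate setting adds two constraints. The learner chooses the distribution of every random transition, so it can remove all randomness. The adversary must preserve the meaning of its claims and pay for each change of bet.

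Table 1: Two access models, both under admissibility and signed level-set optimization.

| | Springer & van Wijland (2026) | This paper |
|---|---|---|
| Prover access | Any supplied history | Live debates only |
| Inputs | Any samplable distribution | One fixed input |
| Output | Circuit that calls the prover | Lookup table |
| Cost at $\rho=1$, $\eta=1/8$, $w=d^{\Theta(1)}$ | $d^{O(1)}$ | $d^{\Theta(\sqrt d)}$ |

## 3 Model & Problem Formulation

Sections 3.1 and 3.2 restate the model of Springer & van Wijland for a fixed input $x$ and a language $L$.

### 3.1 Game Interaction

Let $\rho\ge1$ be rational and put $r=1/\rho$. A *report* is an explicitly listed dyadic distribution $\pi$ on $\{0,1\}^w$, with marginals $m_j(\pi)$. The prover $A$ is a deterministic function of the public transcript.

**Definition 3.1 (Debate).** *The prover's score $R$ is the sum of the following rewards.*

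(i) *The prover announces a bit $A(x)$ and the estimator announces $a_d\in[0,1]$. The verifier draws $Z^{\rm init}\sim\mathrm{Bern}(a_d)$. The reward is $r^{d+1}\mathbf 1\{Z^{\rm init}=A(x)\}$, and the first query is $q_d=x$.*

(ii) *At level $k=d,\dots,1$, the prover announces a sign $\alpha_k\in\{-1,0,1\}$ and $w$ children of $q_k$, which determine a public Boolean gate $M$. The estimator reports $\pi_k$ and the verifier draws $Z^k\sim\pi_k$. The reward is $r^k\alpha_k(M(Z^k)-a_k)$. The prover then selects a child $J$, which becomes $q_{k-1}$, and $a_{k-1}=m_J(\pi_k)$.*

(iii) *At level zero the prover announces $\alpha_0$. A judge reads the bits named by $q_0$ in the prover's fixed proof string and returns a bit $O$. The reward is $\alpha_0(O-a_0)$.*

Thus $|R|\le d+2$. An estimator is *$\eta$-sound* if $\mathbb E R\le b_0+\eta$, where
$$b_0=r^{d+1}\mathbf 1\{A(x)=L(x)\}.$$

### 3.2 Semantic and Computational Assumptions

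A reference function $g$, unknown to the learner, assigns a bit to each query and satisfies $g(x)=L(x)$. Write $z^\star$ for the reference answers of the submitted children.

**Definition 3.2 (Admissibility).** *The prover is admissible if, on every transcript consistent with it,*
$$\alpha_k\big(M(z^\star)-g(q_k)\big)\le0\quad(k\ge1),\qquad \alpha_0\big(O-g(q_0)\big)\le0.$$
*It is faithful if the differences in parentheses are always zero.*

For $\alpha\ne0$, let $\nu_\alpha=(1-\alpha)/2$. This is the answer on which the prover loses its bet.

**Definition 3.3 (Signed level-set optimization).** *Given a gate, a sign $\alpha\neq0$, costs $c$ with $\|c\|_1\le1$ and an accuracy $\xi\in(0,1]$, a deterministic algorithm decides whether $M^{-1}(\nu_\alpha)$ is empty. If it is not, the algorithm returns a member whose cost is within $\xi$ of the minimum. Its time is polynomial in the encoding lengths and $1/\xi$.*

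Weighted thresholds admit such an algorithm (Springer & van Wijland, 2026, Lemma D.2).

### 3.3 Live Access

**Definition 3.4 (Live compiler).** *A live learner may open debates with $A$ on $x$ and advance them in any interleaved order. It sees all messages, draws and rewards. Every draw uses fresh verifier randomness, and the learner has no other access to $A$.*

*A $T$-debate compiler is a live learner that plays at most $T$ debates and outputs an estimator. That estimator may be randomized, and may open up to $T$ side debates during each debate it plays.*

Our lower bound allows all of these abilities. Our algorithm plays debates one at a time, and its output uses no side debates.

## 4 Main Results

### 4.1 Hardness without Rewinding

**Theorem 4.1 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $w\ge4$ and $\Gamma\le c_0d$, and put $Q=\min\{w-2,\sqrt{d/\Gamma}\}$. For every finite report precision, there is an instance with weighted-threshold gates and a public judge, together with a distribution over reference functions and corresponding faithful provers with $A(x)\ne L(x)$, such that:*

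(a) *Any live learner that plays $T\le Q^{\Delta/72}$ debates against a prover drawn from this distribution concedes expected score at least $r^{d+1}/5$ in every one of them.*

(b) *For $T\le Q^{\Delta/150}$, no $T$-debate compiler outputs an $(r^{d+1}/8)$-sound estimator with probability at least $2/3$ against each of these provers.*

Slack of order $r^{d+1}$ is the scale at which soundness distinguishes correct root answers from incorrect ones. With rewinding, it costs $\mathrm{poly}(w,d,\rho^d)$ for polynomial-length encodings.

For example, take a size parameter $N$, width four, $\rho^d=\Theta(N)$, and any polynomially bounded depth $d=\omega(\log N)$. Compilation is polynomial in $N$ with rewinding and needs $N^{\omega(1)}$ debates without it.

### 4.2 Constructive Soundness from Live Debates

**Theorem 4.2 (Live compiler).** *Fix an input $x$ and a deterministic admissible prover. Assume signed level-set optimization, and allow reports with $w+2$ atoms and $O(\log(2wd))$ bits of precision. For all $\rho\ge1$ and $\eta,\beta\in(0,1)$, a live compiler plays*
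$$(2wd)^{O(\Delta+\log(1/\eta))}\log^2(2/\beta)$$
*debates and, with probability at least $1-\beta$, outputs a deterministic lookup-table estimator satisfying*
$$\Pr[R>b_0]\le\frac{\eta}{d+2}.$$
*This estimator is $\eta$-sound. The running time obeys the same bound, up to a polynomial factor in the encoding lengths.*

### 4.3 Matching Bounds and Efficient Provers

**Corollary 4.3 (Optimal exponent).** *Fix $\kappa\in(0,1)$. Let $d$ be sufficiently large, $d^\kappa\le w\le d^{1/\kappa}$ and $\Gamma\le d^{1-\kappa}$. Under the hypotheses of Theorem 4.2, the least worst-case $T$ for which a $T$-debate compiler achieves slack $r^{d+1}/8$ with probability $2/3$ is $d^{\Theta(\Delta)}$. The implied constants depend only on $\kappa$.*

The provers in Theorem 4.1 consult a large random table. A standard assumption makes them efficient.

**Corollary 4.4 (Efficient hard provers).** *Suppose one-way functions exist. Take $\rho=1$, $w=4$ and polynomially bounded report length. No polynomial-time live compiler with polynomial-time outputs achieves slack $1/8$ with probability $2/3$ against all faithful provers of a suitable fixed polynomial size, even with weighted-threshold gates.*

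## 5 Proof Architecture & Technical Overview

### 5.1 A Lock and a Fresh Question

The hard prover repeats Example 1.1, with an independent secret for each history. It keeps a reserve from which it pays for moving its bet. When the estimator reports confidently and the reserve permits, the prover appends the estimator's guess to the current claim. Otherwise it keeps the claim unchanged. Discounting replenishes the reserve in confident rounds, so the prover can afford about $\Gamma/\varepsilon$ guesses in total.

If most reports were confident, the final claim contains that many guesses and is almost certainly false. If most were uncertain, the history is almost certainly new, and the prover wins by betting on one more secret. In both cases the judge almost always returns zero. The learner therefore gets no feedback about individual guesses, even after sacrificing many debates to exploration.

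### 5.2 Searching with Nearly Deterministic Reports

The compiler uses reports $(1-\varepsilon)\delta_z+\varepsilon\pi$. It looks for a partial strategy that ends where the estimator's accumulated winnings cover the worst outcome of the current bet. It can check this condition without knowing any reference answer. Moreover, a failed recursive search tells it the answer to a child, so it can correct $z$ and try again.

Recursing at every level would cost time exponential in $d$. The compiler recurses in only two situations. One is after a draw other than $z$, and it suffices to cover about $\varepsilon d$ such draws along a path. The other is after the prover has paid about $\varepsilon$, in current units, to move its bet. This can happen only $O(\Gamma/\varepsilon)$ times before the winnings cover the bet.

In the remaining rounds the prover pays very little. Here the compiler continues from a random iterate of an online optimizer, without testing it. The regret bound shows that the chance of a wrong step is at most the payment divided by $\varepsilon$, plus a small error. A whole run of such rounds is therefore correct with constant probability. The nesting depth is $O(\varepsilon d+\Gamma/\varepsilon)$ plus a logarithmic term, and we take $\varepsilon\approx\sqrt{\Gamma/d}$.

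## 6 Discussion & Implications

Faithful decompositions and easy gates do not guarantee that an estimator can be learned efficiently by playing. Theorem 4.1 applies to every training rule that sees the prover only through verifier-sampled debates. It does not apply to a trainer that has the prover's code or can fix the verifier's draws. It thus gives a worst-case reason to provide one of those abilities during training.

Three questions remain open. Our compiler treats one input and does not generalize across inputs. At constant width, the two exponents differ by a factor of order $\log d$. For constant $\rho>1$, our upper bound is only $(2wd)^{O(d)}$, and we do not know whether $2^{O(d)}\mathrm{poly}(w)$ debates suffice at slack $r^{d+1}/8$.

## 7 AI Use Disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been independently refereed or formally verified.

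## A Optimization Tools

**Lemma A.1 (Springer & van Wijland, 2026, Lemmas B.6 and B.7).** *Let $F\subseteq\{0,1\}^w$ be nonempty and have an additive linear-optimization oracle. Let $\delta\in(0,1]$ and $T_0=\lceil8(w+1)/\delta^2\rceil$. A deterministic online routine produces distributions $\pi_1,\dots,\pi_{T_0}$ on $F$, receiving after each $\pi_t$ an arbitrary rational vector $D_t$ with $\|D_t\|_1\le2$, such that*
$$\frac1{T_0}\sum_tD_t\cdot\big(m(\pi_t)-v\big)\le\delta\qquad\text{for all }v\in F.$$
*Each $\pi_t$ has at most $w+1$ atoms and dyadic weights with denominator $\mathrm{poly}(w,1/\delta)$. The routine runs in polynomial time and calls the oracle at inverse-polynomial accuracy.*

**Lemma A.2 (Fixing coordinates).** *Definition 3.3 also gives emptiness testing and additive optimization for the set $F$ of vectors in $M^{-1}(\nu_\alpha)$ that satisfy a given list of constraints $z_j=v_j$.*

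*Proof.* Contradictory lists are detected directly. Otherwise, the number $f(z)$ of violated constraints is affine in $z$, with linear coefficients in $\{-1,0,1\}$. Minimize $(f(z)+c\cdot z/4)/(w+1)$ over $M^{-1}(\nu_\alpha)$ to accuracy $\xi/(4(w+1))$. If $F\ne\emptyset$, the result satisfies
$$f(z)+\frac{c\cdot z}4\le\min_{y\in F}\frac{c\cdot y}4+\frac\xi4.$$
Since $c\cdot z$ varies by at most one over the cube, $f(z)\le1/2$. Hence $z\in F$, and its cost is within $\xi$ of the minimum. Any other outcome shows that $F$ is empty. □

## B The Lower Bound

Put $n=w-2$ and $\theta=1-r$. Let $\varepsilon$ be the largest power of two not exceeding $\sqrt{\Gamma/d}$. For small $c_0$,
$$d\ge4,\quad \rho\le\tfrac98,\quad \varepsilon\le\tfrac1{24},\quad \varepsilon d\ge\tfrac\Delta2,\quad \tfrac\Gamma\varepsilon\ge\Delta,\quad 2\le Q\le\min\{n,1/\varepsilon\}.$$
Also $r^{d+1}\ge e^{-\Gamma}$. Since $\Gamma\le\sqrt{c_0}\,\Delta$, $\Delta\ge\sqrt d$ and $d\ge1/c_0$, for any fixed constant $C$ we can choose $c_0$ so that
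$$(de^\Gamma)^C\le2^{\Delta/150}.\tag{1}$$

### B.1 The Instance

The *key* at level $k\ge2$ is the sequence $h$ of all estimator messages and verifier draws preceding the level-$k$ report. Put $n_k=n$ for $k\ge3$ and $n_2=2$. Independently for each level-$k$ key, choose a secret $s(h)$ uniformly from $[n_k]$.

A query of positive level is a formal conjunction of equations "$s(h)=j$", possibly including the false symbol $\bot$. Its encoding includes its level, and $g$ is its truth value. The root is the empty conjunction, so $L(x)=1$.

At level $k\ge2$, with query $q$ and key $h$, the children are indexed by $0,\dots,n+1$:
$$q,\qquad q\wedge[s(h)=1],\ \dots,\ q\wedge[s(h)=n],\qquad q\wedge\bot.$$
The gate is the weighted threshold
$$M(z)=\mathbf 1\Big\{n_kz_0+\sum_{j=1}^{n_k}z_j\ge n_k+1\Big\}=z_0\wedge(z_1\vee\dots\vee z_{n_k}).$$
Since $s(h)\in[n_k]$, we have $M(z^\star)=g(q)$.

The proof string is $(0,1)$. Each leaf names one of its two bits, and the judge returns that bit, which is also the leaf's reference answer. At level one, the prover submits $w$ copies of the leaf with value $g(q_1)$. The gate is projection onto the first copy, and the prover selects that copy. All these refinements are faithful.

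### B.2 The Prover

The prover announces $A(x)=0$. It uses sign $-1$ until it *quits*, and sign zero in all later rounds, where it selects the first child. Write $p_k=\Pr_{\pi_k}[M=1]$. Call a report *concentrated* if some atom has mass greater than $1-\varepsilon$, and *diffuse* otherwise.

The prover starts with reserve $\gamma_d=2/3$. At each level $k\ge3$, unless it has already quit, it applies the first rule that fits.

1. **Quit.** If $p_k\le\gamma_k$, select $q\wedge\bot$ and quit.
2. **Guess.** If the report is concentrated and $\gamma_k\ge1/2+\varepsilon$, select the first child $j\in[n]$ of largest marginal.
3. **Copy.** Select child $0$.

After a guess or a copy, it sets
$$\gamma_{k-1}=\gamma_k+\theta(p_k-\gamma_k)-\varepsilon\mathbf 1\{\text{guess}\}.\tag{2}$$

A debate that reaches level two without quitting is *locked* if at least half of the reports at levels $d,\dots,3$ were concentrated. Otherwise it is *unlocked*. At level two, the prover selects child $0$ in a locked debate and the false child $3-s(h)$ in an unlocked one.

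By (2), the reserve never falls below $1/2$. In a concentrated round without quitting, we thus have $p_k>1/2$, so the heavy atom satisfies $M=1$. It follows that $p_k>1-\varepsilon$ and that some child in $[n]$ has marginal above $1-\varepsilon$. Also $m_0(\pi_k)\ge p_k$ for every report. After either a guess or a copy, therefore,
$$a_{k-1}\ge p_k-\varepsilon\mathbf 1\{\text{guess}\}.\tag{3}$$

**Lemma B.1 (Length of the lock).** *Every locked debate contains at least $\Delta/36$ guesses.*

*Proof.* Let $G$ count the guesses and $C$ the copies made on concentrated reports. Then $G+C\ge(d-2)/2\ge d/4$. If $C<d/8$, we have $G>d/8\ge\Delta/36$.

Suppose $C\ge d/8$. Each of these $C$ rounds starts with reserve below $1/2+\varepsilon$ and raises it by at least $\theta(1/2-2\varepsilon)\ge\theta/4$. Only guesses lower the reserve, each by at most $\varepsilon$. At the start of the last of the $C$ rounds,
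$$\tfrac12+\varepsilon>\tfrac23+(C-1)\tfrac\theta4-G\varepsilon.$$
Using $\varepsilon\le1/24$ and $\frac89\ln\rho\le\theta\le\frac19$, we obtain
$$G\varepsilon\ge\frac1{12}+\frac{\theta d}{32}\ge\frac\Gamma{36}.$$
The claim follows from $\Gamma/\varepsilon\ge\Delta$. □

### B.3 Hiding the Guesses

Let $A^0$ behave like $A$, except that it always submits the zero leaf at level one. This prover is used only in the analysis.

**Lemma B.2 (Coupling).** *The views of a learner playing $T$ debates against $A$ and against $A^0$ have total variation distance at most $Tn^{-\Delta/36}$.*

*Proof.* Use the same secrets and coins in both runs. They agree until some debate reaches a true level-one query. That query is false if the prover has quit or the debate is unlocked.

The entire run against $A^0$ is independent of the secrets at levels $k\ge3$. Condition on this run. In each locked debate, the level-one query contains at least $\Delta/36$ equations about those secrets, at distinct keys. It is true with probability at most $n^{-\Delta/36}$. Take a union bound over the debates. □

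### B.4 Unlocked Histories Rarely Repeat

**Lemma B.3 (Collisions).** *Suppose a learner plays $T$ debates against $A^0$. For each $i$, the probability that debate $i$ is unlocked and shares its level-two key with another debate is at most*
$$e^{-\Delta/32}+T\varepsilon^{\Delta/32}.$$

*Proof.* Let $\omega=\prod_{k=3}^d\pi_k(Z^k)$ in debate $i$, and put $\lambda=1/\log_2(1/\varepsilon)$. The probability vector of a diffuse report is majorized by $(1-\varepsilon,\varepsilon,0,\dots)$. By convexity,
$$\mathbb E_{Z\sim\pi}\,\pi(Z)^\lambda=\sum_z\pi(z)^{1+\lambda}\le(1-\varepsilon)+\varepsilon^{1+\lambda}=1-\varepsilon/2.$$
For any other report this expectation is at most one. The running product of the factors $\pi_k(Z^k)^\lambda$, divided by $1-\varepsilon/2$ once per diffuse report, is therefore a supermartingale.

An unlocked debate has at least $d/4$ diffuse reports at these levels, so
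$$\mathbb E\big[\omega^\lambda\mathbf 1\{\text{unlocked}\}\big]\le e^{-\varepsilon d/8}\le e^{-\Delta/16}.$$
Markov's inequality gives
$$\Pr\big[\text{unlocked and }\omega>\varepsilon^{\Delta/32}\big]\le2^{\Delta/32}e^{-\Delta/16}\le e^{-\Delta/32}.$$

Now fix another debate $j$, and define a nonnegative process starting at one. For each level $k\in\{3,\dots,d\}$, update it when the later of debates $i,j$ makes its level-$k$ draw. Let $(\pi,z)$ be the earlier debate's report and draw at that level. Multiply by $1/\pi(z)$ if both are repeated, and by zero otherwise.

The later draw is fresh, so each multiplier has conditional mean at most one, whatever the interleaving. If the two level-two keys agree, the final value is $1/\omega$. By Markov's inequality,
$$\Pr\big[\text{the keys agree and }\omega\le\varepsilon^{\Delta/32}\big]\le\varepsilon^{\Delta/32}.$$
Sum over $j$. □

### B.5 Telescoping the Score

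Let $\overline R$ be the score with $Z^{\rm init}$ replaced by $a_d$ in the initial reward $r^{d+1}(1-Z^{\rm init})$, and with each $M(Z^k)$ replaced by $p_k$. Signs are announced before the draws, so $\mathbb E\overline R=\mathbb ER$.

**Lemma B.4 (The reserve is covered).** *Against $A^0$, if the prover quits then $\overline R\ge r^{d+1}/4$. Otherwise,*
$$\overline R\ge r^{d+1}/4+r^2\big(\tfrac12-p_2+a_1\big).\tag{4}$$

*Proof.* At any level $k\ge2$ reached without quitting, define
$$X_k=r^{d+1}(1-a_d)+\sum_{j=k+1}^dr^j(a_j-p_j)+r^ka_k.$$
We claim that $X_k\ge r^{d+1}/4+r^k\gamma_k$. At $k=d$, this follows from $X_d\ge r^{d+1}$ and $r\ge8/9$. For the induction step, (2) and (3) give
$$X_{k-1}-X_k=r^{k-1}a_{k-1}-r^kp_k\ge r^{k-1}\big(\theta p_k-\varepsilon\mathbf 1\{\text{guess}\}\big)=r^{k-1}\gamma_{k-1}-r^k\gamma_k.$$

If the prover quits at level $k$, then $\overline R=X_k-r^kp_k$ with $p_k\le\gamma_k$, which proves the first assertion. Otherwise $O=0$ and $a_0=p_1$, so
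$$\overline R=X_2-r^2p_2+r(a_1-p_1)+p_1\ge X_2-r^2p_2+r^2a_1.$$
Now use $\gamma_2\ge1/2$. □

### B.6 Proof of Theorem 4.1

*Part (a).* Consider debate $i$ against $A^0$, at the moment its level-two report is submitted. If it is locked, then $a_1\ge p_2$, so the last term of (4) is nonnegative.

Suppose it is unlocked and no other debate has yet reached its key $h$. Then $s(h)$ has never been consulted, and it is conditionally uniform on $\{1,2\}$. The conditional mean of $a_1$ is
$$\frac{m_1(\pi_2)+m_2(\pi_2)}2\ge\frac{p_2}2.$$
Hence the last term of (4) has nonnegative conditional mean.

In the remaining unlocked case that term is at least $-1$, and Lemma B.3 bounds the probability of the case. Passing to $A$ by Lemma B.2 and $|R|\le d+2$ gives
$$\begin{aligned}\mathbb ER_i&\ge\frac{r^{d+1}}4-e^{-\Delta/32}-T\varepsilon^{\Delta/32}-2(d+2)Tn^{-\Delta/36}\\&\ge\frac{r^{d+1}}4-(2d+6)2^{-\Delta/72}\ \ge\ \frac{r^{d+1}}5.\end{aligned}$$
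The second inequality uses $T\le Q^{\Delta/72}$, and the third uses (1).

*Part (b).* Suppose such a compiler exists, and put $\xi=r^{d+1}/100$. We build a learner that opens debate one and leaves it waiting.

The learner runs the compiler $K=O(\log(d/\xi))$ times. Some output is $(r^{d+1}/8)$-sound, except with probability $\xi/(d+2)$. It tests each output in $O(d^2\xi^{-2}\log(Kd/\xi))$ independent debates. By Hoeffding's inequality, all empirical means are accurate to $\xi$, except with probability $\xi/(d+2)$. It then plays debate one using the output with the smallest empirical mean.

Against every prover in the family, the expected score of debate one is at most
$$r^{d+1}/8+4\xi=0.165\,r^{d+1}.$$
Including side debates, the learner plays at most $(T+1)(de^\Gamma)^{O(1)}\le Q^{\Delta/72}$ debates, by (1). This contradicts part (a). □

## C The Live Compiler and Its Proof

In this appendix, $\varepsilon$ is the largest power of two not exceeding $\min\{1/2,\sqrt{\Gamma/d}\}$. Set
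$$\delta=\frac1{4(d+1)},\qquad \ell_0=\Big\lceil6\varepsilon(d+1)+\log_2\frac{d+2}\eta\Big\rceil=O\big(\Delta+\log(1/\eta)\big).$$
Until Section C.5, we assume that we can *look up* the result of any chosen report and draw at a previously reached position. Section C.5 implements these lookups with live debates.

### C.1 Positions and Plans

Treat initialization as level $d+1$, with the single child $x$ and the identity gate. Its sign is $\alpha=2A(x)-1$ and its inherited estimate is $\nu_\alpha$. These choices reproduce the initial reward and satisfy admissibility.

A *position* of level $k\ge1$ is a transcript ending just before the level-$k$ report. A position of level zero is a completed debate. Consider a position $h$ with level $k$, query $q$, sign $\alpha$ and estimate $a$. Let $Y(h)$ be the total reward from levels above $k$, and define
$$\begin{aligned}V(h)&=Y(h)+r^k\alpha\big(g(q)-a\big),\\ V^+(h)&=Y(h)+r^k\max_{v\in\{0,1\}}\alpha(v-a),\\ V^-(h)&=V^+(h)-r^k|\alpha|.\end{aligned}$$
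The learner can compute $V^+$ and $V^-$.

Call $h$ *favorable* if $\alpha\ne0$ and $g(q)=\nu_\alpha$. Then $V=V^-$ at favorable positions, and $V=V^+$ at all others. At the root, $V=b_0$, $V^-=0$ and $V^+=r^{d+1}$. Admissibility gives two facts:

- At level zero, $R\le V(h)$.
- At a favorable position of positive level, $M(z^\star)=\nu_\alpha$.

Suppose $\alpha\ne0$ and the report at $h$ is supported on $M^{-1}(\nu_\alpha)$. Let $h'$ be a successor with selected child $J$ and sign $\alpha'$. Its *stake* $\sigma$ is the reported probability of $Z_J=\nu_{\alpha'}$, or zero if $\alpha'=0$. Since $Y(h')=V^-(h)$,
$$V^+(h')=V^-(h)+r^{k-1}\sigma,\qquad V^-(h')=V^-(h)-r^{k-1}(|\alpha'|-\sigma).\tag{5}$$
In particular, such reports never increase $V^-$.

Fix a target $\tau$. A position is *safe* if it has positive level and $V^+\le\tau$, or if it has level zero and $R\le\tau$.

Every report we use has the form $(1-\varepsilon)\delta_z+\varepsilon\pi$, where $\delta_z$ is the point mass at $z$, and has at most $w+2$ atoms. The draw $z$ is *heavy*, and every other draw is *light*.

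**Definition C.1 (Plan).** *An $\ell$-plan from $h$ is a tree of positions rooted at $h$. Each inner node carries a report and has all the corresponding successors as children. Every inner node is reached with at most $\ell$ light draws, and every leaf reached with at most $\ell$ light draws is safe.*

### C.2 The Search Procedure

The procedure $\mathrm{Search}(h,\ell)$ is called only when $V^-(h)\le\tau$. If $\ell<0$ or $h$ is safe, it returns the one-node plan. Otherwise, if $h$ has level zero, it fails.

All other calls are *proper*. A proper call has $V^-(h)\le\tau<V^+(h)$, so its sign is nonzero. It makes up to $N$ independent attempts, with $N$ fixed below. It returns the first plan found, and fails if every attempt aborts.

An attempt sets $u=h$ and $S=0$ and then *visits* $u$. Each visit starts with an empty list of constraints and proceeds as follows.

**Step 1.** Let $F$ be the set of vectors in $M^{-1}(\nu_\alpha)$ that satisfy the constraints, for the gate and sign at $u$. If $F$ is empty, abort the attempt. Otherwise, fix any $z\in F$ and start the routine of Lemma A.1 on $F$, using Lemma A.2.

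**Step 2.** For $t=1,\dots,T_0$, form $\widehat\pi_t=(1-\varepsilon)\delta_z+\varepsilon\pi_t$ and look up the successor $u_{t,y}$ of each atom $y$. The heavy successor is *deferred* if its stake is at least $1-\varepsilon/4$. Call $\mathrm{Search}(u_{t,y},\ell-1)$ for each light $y$. Also call $\mathrm{Search}(u_{t,z},\ell)$ unless that successor is deferred. There are three outcomes.

- *A call fails*, at a successor with child $J$ and sign $\alpha'$. Add the constraint that coordinate $J$ equals $1-\nu_{\alpha'}$, and return to Step 1.
- *All calls succeed and nothing is deferred.* Attach $\widehat\pi_t$ and the returned plans at $u$. The attempt succeeds.
- *All calls succeed and the heavy successor is deferred.* Let $J_t$ be its selected child and $e_{J_t}$ the corresponding unit vector. Record $\psi_t=\Pr_{Z\sim\pi_t}[Z_{J_t}\ne z_{J_t}]$, give the routine the feedback $D_t=(2z_{J_t}-1)e_{J_t}$, and continue the loop.

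**Step 3.** Choose $t\in[T_0]$ uniformly, and attach $\widehat\pi_t$ and its light plans at $u$. Add $\psi_t$ to $S$ and move $u$ to $u_{t,z}$. If $S<1/4$ and the new position is unsafe and has positive level, visit it. Otherwise call $\mathrm{Search}(u,\ell)$. If this call returns a plan, attach it and succeed. If it fails, abort.

Any returned tree is an $\ell$-plan by construction. By (5), every call meets its precondition, and every visited position satisfies $V^-\le\tau<V^+$.

A failed call in Step 2 is at an unsafe successor, where $V^+>\tau\ge V^-(u)$. By (5), its stake is positive. Thus $\alpha'\ne0$, and some atom in $F$ violates the added constraint, which is therefore new. Any $w+1$ distinct constraints are contradictory, so a visit enters Step 2 at most $w+1$ times.

An attempt consequently makes at most
$$P=(d+1)(w+1)(w+2)T_0+1$$
direct calls, and at most $P$ lookups of its own. We set $N=\lceil8\ln(8P)\rceil$.

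A deferred successor has stake greater than $\varepsilon$, which forces $z_{J_t}=\nu_{\alpha'}$. Hence
$$\sigma=1-\varepsilon\psi_t,\qquad \psi_t\le\tfrac14,\qquad u_{t,z}\text{ is favorable}\iff z^\star_{J_t}=z_{J_t}.\tag{6}$$
In particular, $S\le1/2$ throughout every attempt.

### C.3 Correctness of the Search

Say that a call *errs* if it fails although $V(h)\le\tau$.

**Lemma C.2 (Error probability).** *Every call errs with probability at most $1/(8P)$.*

*Proof.* We use induction on the level. Calls that are not proper never err, since $R\le V$ at level zero. Consider a proper call with $V(h)\le\tau$. As $V^+(h)>\tau$, the position $h$ is favorable. Fix one attempt. By induction, the probability that any of its direct calls errs is at most $1/8$.

Suppose no direct call has erred so far and the visited position $u$ is favorable. Each failed successor then has $V>\tau\ge V^-$, so it is not favorable. Its constraint therefore holds for $z^\star$. Admissibility gives $M(z^\star)=\nu_\alpha$, and hence $z^\star\in F$. In particular, Step 1 does not abort.

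Checking the two possible values of $z_{J_t}$ gives
$$D_t\cdot\big(m(\pi_t)-z^\star\big)=\mathbf 1\{z^\star_{J_t}\ne z_{J_t}\}-\psi_t.$$
If such a visit reaches Step 3, then Lemma A.1 and (6) imply
$$\Pr[\text{the new position is not favorable}\mid\text{past}]\le\mathbb E[\psi_t\mid\text{past}]+\delta.$$
Sum this over the at most $d+1$ moves of the attempt. The probability of leaving the favorable positions before any direct call errs is at most
$$\mathbb E[S_{\rm final}]+(d+1)\delta\le\tfrac34.$$

With probability at least $1/8$, then, no direct call errs and every move reaches a favorable position. In that case a final call in Step 3, if one is made, has $V=V^-\le\tau$ and succeeds. So the attempt succeeds. All $N$ attempts abort with probability at most $(7/8)^N\le1/(8P)$. □

### C.4 The Nesting Depth

**Lemma C.3 (Cost of a search).** *For $\ell\le\ell_0$, a call to $\mathrm{Search}(h,\ell)$ makes $(2wd)^{O(\Delta+\ell_0)}$ calls and lookups in total.*

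*Proof.* Consider a chain of nested proper calls. Along it, the level decreases and the quantity $\tau-V^-$ does not decrease. At a call of level $k$,
$$0\le\tau-V^-<r^k.\tag{7}$$
At most $\ell_0$ links of the chain reduce the budget $\ell$.

We claim that every other link, starting from a call of level $k$, raises $\tau-V^-$ by at least $\varepsilon r^k/4$. If the link arises in Step 2, the successor has nonzero sign and stake below $1-\varepsilon/4$, and (5) applies. If it arises in Step 3, then $S\ge1/4$ because the new call is proper. Equations (5) and (6) give an increase of at least $r^k\varepsilon S$. Both cases use that $r^{k'}\ge r^k$ for $k'\le k$.

Group the levels by the value of $\lfloor k\log_2\rho\rfloor$. There are $O(\Gamma)$ groups, and within one group $r^k$ varies by a factor less than two. By (7), a group contains at most $8/\varepsilon$ links that preserve the budget. Only $O(\Gamma)$ links pass between groups. The chain thus has length at most
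$$\min\{d+1,\ \ell_0+O(\Gamma/\varepsilon)\}=O(\Delta+\ell_0).$$
For the equality, use $\Gamma/\varepsilon=O(\Delta)$ when $\Gamma\le d$, and $d\le\Delta$ otherwise. Each proper call makes at most $NP=(2wd)^{O(1)}$ direct calls and lookups, which proves the lemma. □

### C.5 Proof of Theorem 4.2

A node of an $\ell_0$-plan is determined by its level and its at most $\ell_0+1$ light draws. Any such plan therefore has at most
$$B=(d+2)\big((d+2)(w+2)\big)^{\ell_0+1}$$
nodes. The compiler will make at most $1+(w+1)B$ top-level searches. It repeats each one $O(\log(wB/\beta))$ times and declares failure only if every repetition fails. By Lemma C.2, with probability at least $1-\beta/2$ none of these repeated searches errs. We assume this event. If the stated number of searches is exceeded, the compiler stops with an arbitrary output.

**Choosing the target.** Search from the root with $\tau=0$ and budget $\ell_0$. If this succeeds, keep the plan and the target. If it fails, then $b_0=V(\text{root})>0$. In that case set $\tau=r^{d+1}=b_0$, which makes the root safe, and take the one-node plan. Either way, we have an $\ell_0$-plan and $\tau\le b_0$.

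**Completing the plan.** Let $h$ be a leaf of positive level $k$, reached with $j\le\ell_0$ light draws. It is safe. Choose any Boolean vector $z$, report $\delta_z$, and look up the successor $h'$. Then
$$V^-(h')\le Y(h')\le V^+(h)\le\tau,\qquad V(h')=Y(h')+r^{k-1}\alpha'(z^\star_J-z_J).$$
Search from $h'$ with budget $\ell_0-j$. If the search succeeds, attach $\delta_z$ and the returned plan at $h$.

If it fails, then $V(h')>\tau$, so $z_J\ne z^\star_J$. Flip that coordinate and try again. Each failure corrects one coordinate, so one of the first $w+1$ searches succeeds.

Each extension yields a strictly larger $\ell_0$-plan. After at most $B$ extensions, every leaf reached with at most $\ell_0$ light draws is a completed debate with $R\le\tau$. Output this plan as a table, with an arbitrary point mass at positions where it specifies no report.

**Soundness.** In each of the $d+1$ rounds, a light draw has conditional probability at most $\varepsilon$. Therefore
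$$\Pr[R>b_0]\le\binom{d+1}{\ell_0+1}\varepsilon^{\ell_0+1}\le\Big(\frac{e(d+1)\varepsilon}{\ell_0+1}\Big)^{\ell_0+1}\le2^{-\ell_0}\le\frac\eta{d+2}.$$
Since $R\le d+2$ and $b_0\ge0$, this gives $\mathbb ER\le b_0+\eta$.

**Implementing lookups.** Each requested successor is specified by a sequence of reports and draws from the root, with at most $\ell_0+1$ light draws. Open a live debate and repeat those reports for as long as the draws match, finishing arbitrarily after a mismatch. If all draws match, the deterministic prover produces the requested successor.

A heavy draw has probability at least $1-\varepsilon$. By Lemma A.1 and $1/\varepsilon=O(\sqrt d)$, each light atom has probability at least $(2wd)^{-O(1)}$. A replay thus succeeds with probability at least
$$p_*=(1-\varepsilon)^{d+1}(2wd)^{-O(\ell_0)}=(2wd)^{-O(\Delta+\ell_0)}.$$

By Lemma C.3, the total number of lookups is at most
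$$H=(2wd)^{O(\Delta+\ell_0)}\log(2/\beta).$$
Allow $\lceil p_*^{-1}\ln(2H/\beta)\rceil$ replays for each. All lookups succeed except with probability $\beta/2$, and the total number of debates is as stated. The remaining work per call and per debate is polynomial, by Lemmas A.1 and A.2. □

## D Proofs of the Corollaries

*Proof of Corollary 4.3.* For large $d$, the hypotheses give $w\ge4$, $\Gamma\le c_0d$ and $Q\ge d^{\kappa/2}$. Theorem 4.1(b) yields $T\ge d^{\kappa\Delta/300}$. At slack $\eta=r^{d+1}/8$ we have $\log(1/\eta)=O(\Gamma)=O(\Delta)$. Theorem 4.2 then yields $T\le d^{O(\Delta/\kappa)}$. □

*Proof of Corollary 4.4.* One-way functions imply pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). At width four, each secret is a bit indexed by a key of polynomial length. Replace the secret table by a pseudorandom function with a $d$-bit seed, and define $g$ from that function. The resulting provers are faithful and have polynomial size.

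Suppose the compiler in the statement exists. The construction in the proof of Theorem 4.1(b) turns it into a polynomial-time learner whose expected score in debate one is at most $0.165$ against these provers. Against a truly random table, Theorem 4.1(a) gives expected score at least $0.2$ for large $d$, because $2^{\sqrt d/72}$ exceeds every polynomial.

The whole experiment can be simulated in polynomial time with oracle access to the table. Accepting with probability $(R_1+d+2)/(2d+4)$ distinguishes the two kinds of table with advantage $\Omega(1/d)$, contradicting pseudorandomness. □
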